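# Sharp sample complexity of advection–diffusion surrogates at arbitrary Péclet number

Claude

*Autonomous unpublished manuscript*

**Abstract.** A conditional generative model for a stochastic differential equation is trained once, on pairs of initial and final states, and is then reused for many initial distributions. We ask how many pairs it needs when the equation describes a passive scalar in an incompressible flow with Péclet number $P_e$. On the periodic box in dimension $d\ge2$, at a fixed diffusive time, the minimax number of pairs needed for a Kullback–Leibler error $\varepsilon^2$ is of order

$$\varepsilon^{-2}\min\{P_e/\varepsilon,\ \varepsilon^{-2}\}^{d/2}\quad\text{for steady flows},\qquad \varepsilon^{-2}(P_e^2/\varepsilon)^{d/2}\quad\text{for time-dependent flows}.$$

The upper and lower bounds match up to constants independent of $\varepsilon$ and $P_e$. For steady flows, including chaotic ones, the cost therefore stops growing at $P_e=1/\varepsilon$. The lower bounds already hold for a single smooth initial density, so learning all square-integrable initial densities at once costs only a constant factor more.

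## 1. Introduction

Transport studies often require the final distribution of a tracer for many different releases. Yang, Wang, del-Castillo-Negrete, Cao and Zhang [15] proposed to serve all releases with one pseudo-reversible normalizing flow (PR-NF). They draw initial states uniformly, simulate one trajectory of the stochastic differential equation (SDE) from each, and learn the conditional distribution of the final state. Their fluid example is the chaotic Arnold–Beltrami–Childress (ABC) flow at $P_e=3$, learned from 30000 trajectories.

What happens to the required number of trajectories as the stirring becomes stronger? Each initial state is used only once, so the method depends on nearby initial states having similar final distributions. Chaotic advection works against this property, and one might expect the training set to grow without bound with $P_e$.

The available theory does not decide the question. The analyses in [15, 16] assume derivative bounds for the exact transport map and do not track their dependence on the drift. The closest statistical result is due to Löffler and Picard [8]. For transition densities with Sobolev smoothness $s\ge d$ and exponentially decaying singular values, they obtain the minimax rate $N^{-s/(2s+d)}$ times a power of $\log N$. Their constants depend on the assumed smoothness bounds, and their lower bound is over a class of general Markov kernels. Green's functions of parabolic equations have also been learned from forcing–solution pairs [4], which are a different kind of data.

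On the analytic side, Nash's method bounds the size of the transition density independently of a divergence-free drift [9, 5]. Silvestre, Vicol and Zlatoš [12] showed that steady and time-dependent drifts have different regularity theories in two dimensions. Their modulus of continuity for steady drifts grows with the norm of the drift.

We answer the question in three parts. First, we determine the minimax error for steady flows jointly in the sample size and the Péclet number, without logarithmic losses, and show that it saturates as $P_e\to\infty$. The saturation comes from a drift-independent gradient estimate. Its proof adapts an idea from annealed heat kernel estimates in stationary environments, especially the monotonicity of entropy increments in [3]; see also [6]. Second, we determine the minimax error for time-dependent flows, where there is no saturation. Both lower bounds are realized by explicit velocity fields. Third, for steady flows we obtain a computable estimator and a network width that do not depend on $P_e$, and we show that the uniform guarantee cannot be extended to every point source.

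Section 2 describes the learning problem, and Section 3 states the main result. Section 4 contains its proof. Section 5 treats the ABC flow, the size of the sampling network, and point sources.

## 2. Problem setting

Fix $d\ge2$ and $T>0$. Let $\mathcal D=\mathbb R^d/(2\pi\mathbb Z)^d$, with Lebesgue measure normalized to total mass one. We write $\|\cdot\|$ and $\|\cdot\|_1$ for the $L^2$ and $L^1$ norms on $\mathcal D$ or $\mathcal D^2$. Unless stated otherwise, the positive constants $c,C$ depend only on $d$ and $T$.

The tracer follows the SDE

$$dX_t=v(t,X_t)\,dt+dW_t,\qquad \nabla\cdot v=0,\qquad |v|\le P_e, \tag{2.1}$$

where $W_t$ is a standard Brownian motion and $1\le P_e\le\infty$. Let $\mathcal U(P_e)$ be the class of such fields that are smooth on $I\times\mathcal D$ for each closed interval $I$ of some finite partition of $[0,T]$. Let $\mathcal S(P_e)$ be the subclass of steady fields. No bound is imposed on the derivatives of $v$, and $P_e=\infty$ means that all speeds are allowed.

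Let $p(x,y)$ be the density of $X_T$ at $y$ given $X_0=x$. An initial density $\rho$ produces the final density

$$(G\rho)(y)=\int_{\mathcal D}\rho(x)p(x,y)\,dx .$$

We write $p^v$ and $G^v$ when the field matters.

As in [15], the training set consists of $N$ independent pairs $(X_0^{(j)},X_T^{(j)})$ with $X_0^{(j)}$ uniform on $\mathcal D$. Each pair thus has density $p$. A *surrogate* is any conditional density $\widehat p(x,y)$ computed from these pairs, and $\widehat G$ is the corresponding operator. Its error is the Kullback–Leibler (KL) divergence averaged over the initial state,

$$D_{\rm KL}(p\,\|\,\widehat p)=\iint p\log\frac{p}{\widehat p}\,dx\,dy .$$

## 3. The sample complexity of the conditional distribution

### 3.1. The main result

Let $\mathcal V$ denote either class of flows, and set

$$\varepsilon_N=\begin{cases}\min\big\{(P_e^{d/2}/N)^{2/(d+4)},\ N^{-1/(d+2)}\big\},&\mathcal V=\mathcal S(P_e),\\[2pt] \min\big\{(P_e^{d}/N)^{2/(d+4)},\ 1\big\},&\mathcal V=\mathcal U(P_e).\end{cases}\tag{3.1}$$

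**Theorem 3.1.** *For all $N\ge1$ and $1\le P_e\le\infty$, the following hold.*

*(i) There is a surrogate such that, for every $v\in\mathcal V$,*

$$\mathbb E\,D_{\rm KL}(p\,\|\,\widehat p)+\mathbb E\sup_{0\ne\rho\in L^2}\frac{\|\widehat G\rho-G\rho\|^2}{\|\rho\|^2}\le C\varepsilon_N^2 .$$

*(ii) Every surrogate satisfies $\sup_{v\in\mathcal V}\mathbb E\,D_{\rm KL}(p\,\|\,\widehat p)\ge c\varepsilon_N^2$.*

*(iii) Let $\rho_*=1+\cos x_1$. Every estimator $\widehat u$ of the single density $G\rho_*$ satisfies*

$$\sup_{v\in\mathcal V}\mathbb E\|\widehat u-G\rho_*\|_1\ge c\varepsilon_N .$$

*This remains true if the initial states in the training set are drawn from $\rho_*$.*

### 3.2. Discussion of the sampling cost

For $\delta>0$, define the resolution

$$m(\delta)=\begin{cases}\min\{\sqrt{P_e/\delta},\ 1/\delta\},&\mathcal V=\mathcal S(P_e),\\ P_e/\sqrt\delta,&\mathcal V=\mathcal U(P_e).\end{cases}\tag{3.2}$$

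It satisfies

$$m(\delta)\ge1\quad(\delta\le1),\qquad \theta^{-1}m(\delta)\le m(\theta\delta)\le\theta^{-1/2}m(\delta)\quad(\theta\ge1).\tag{3.3}$$

When $m$ is finite, $\varepsilon_N$ is the smaller of $1$ and the solution of $N\delta^2=m(\delta)^d$. Hence, for $\varepsilon$ below a constant, a KL error $\varepsilon^2$ takes $N\asymp\varepsilon^{-2}m(\varepsilon)^d$ trajectories. In three dimensions this is

$$\min\{P_e^{3/2}\varepsilon^{-7/2},\ \varepsilon^{-5}\}\quad\text{(steady)},\qquad P_e^{3}\varepsilon^{-7/2}\quad\text{(time-dependent)}.$$

The lower bounds apply to every method that sees the flow only through the training pairs, including the PR-NF. The upper bound is attained by maximum likelihood over a finite family. It concerns the amount of data and makes no claim about gradient-based training. The time $T$ is fixed in diffusive units, as in [15], and we do not optimize the dependence of the constants on $T$.

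## 4. Analysis of the sample complexity

Let $\mathcal K=\{p^v:v\in\mathcal V\}$. For a set $\mathcal A$ in $L^2$, let $H(\mathcal A,\delta)$ be the logarithm of the smallest size of a $\delta$-net contained in $\mathcal A$. A net with arbitrary centers can be moved into $\mathcal A$ by doubling its radius.

The proof has four stages. Section 4.1 shows that $m(\delta)$ is a sufficient frequency cutoff for accuracy $\delta$. Sections 4.2 and 4.3 show that $H(\mathcal K,\delta)\asymp m(\delta)^d$ for small $\delta$. Section 4.4 converts these estimates into Theorem 3.1. Statements involving $m$ exclude the class $\mathcal U(\infty)$, which is handled in Section 4.4.

### 4.1. Regularity of the transition density

Let $p_{s,t}$ be the transition density from time $s$ to time $t$, and let $G_{s,t}$ be its operator on densities. The function $u(t)=G_{s,t}f$ solves $\partial_tu+v\cdot\nabla u=\frac12\Delta u$. Integration by parts gives

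$$\frac{d}{dt}\|u\|^2=-\|\nabla u\|^2,\tag{4.1}$$

$$\frac d{dt}\|\nabla u\|^2=-\|\Delta u\|^2+2\langle\Delta u,v\cdot\nabla u\rangle\le-\tfrac12\|\Delta u\|^2+2P_e^2\|\nabla u\|^2 .\tag{4.2}$$

In particular, $G_{s,t}$ is an $L^2$ contraction, and it fixes constants. Its adjoint is the operator of the reversed field $-v(s+t-\cdot,\cdot)$, which belongs to the same class. Every estimate in the final state therefore has a counterpart in the initial state.

The first lemma follows Nash's classical arguments [9].

**Lemma 4.1.** *For each $\tau>0$ there is $M_\tau$, depending only on $d$ and $\tau$, such that $M_\tau^{-1}\le p_{s,s+\tau}\le M_\tau$ for all $v\in\mathcal U(\infty)$.*

*Proof.* Put $u(t)=p_{s,s+t}(x,\cdot)$, which is positive for $t>0$. Nash's inequality for mean-zero functions is $\|f\|^{2+4/d}\le C\|\nabla f\|^2\|f\|_1^{4/d}$. Applied to $u-1$ and combined with Eq. (4.1), it gives $\|u(t)\|^2\le1+Ct^{-d/2}$. The same bound holds in the other variable. The Chapman–Kolmogorov equation and the Cauchy–Schwarz inequality then give $p_{s,s+t}\le1+Ct^{-d/2}$.

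For the lower bound, let $\zeta(t)=-\log2-\int\log u(t)$. By incompressibility and the Poincaré inequality,

$$\zeta'=-\tfrac12\|\nabla\log u\|^2\le-\tfrac12\Big\|\log u-\int\log u\Big\|^2 .$$

For $t\ge\tau/4$ we have $u\le M$ with $M=M(d,\tau)$, so the set $\{u\ge1/2\}$ has measure at least $1/(2M)$. Thus $\zeta$ is nonincreasing, and $\zeta'\le-\zeta^2/(4M)$ whenever $\zeta>0$ and $t\ge\tau/4$. It follows that $\zeta(\tau/2)\le16M/\tau$. The same estimate applies to $p_{s+\tau/2,s+\tau}(\cdot,y)$. Jensen's inequality in the Chapman–Kolmogorov equation yields

$$\log p_{s,s+\tau}(x,y)\ge-2\log2-32M/\tau. \qquad\square$$

The next lemma is the source of the saturation. We write $\|\cdot\|_{\rm HS}$ for the Hilbert–Schmidt norm of an operator, which is the $L^2$ norm of its kernel.

**Lemma 4.2.** *Let $v\in\mathcal S(P_e)$ and $G_t=G_{0,t}$. For every $t>0$,*

$$\|\nabla G_t\|_{\rm HS}^2\le\frac2t\|G_{t/2}\|_{\rm HS}^2\le\frac{2M_{t/2}}t,\qquad \|\Delta G_t\|_{\rm HS}^2\le\frac{16M_{t/4}}{t^2}+\frac{8P_e^2M_{t/2}}{t}.\tag{4.3}$$

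*Proof.* Since $v$ is steady, $\nabla G_t=(\nabla G_s)G_{t-s}$ for $0<s<t$. The last factor is a contraction, so $\|\nabla G_t\|_{\rm HS}$ is nonincreasing in $t$. The same holds for $\|\Delta G_t\|_{\rm HS}$.

Apply Eq. (4.1) to $p_{0,s}(x,\cdot)$ and integrate in $x$ and $s$. This gives

$$\frac t2\|\nabla G_t\|_{\rm HS}^2\le\int_{t/2}^t\|\nabla G_s\|_{\rm HS}^2\,ds\le\|G_{t/2}\|_{\rm HS}^2\le M_{t/2}.$$

In the same way, Eq. (4.2) gives

$$\frac t4\|\Delta G_t\|_{\rm HS}^2\le\|\nabla G_{t/2}\|_{\rm HS}^2+2P_e^2M_{t/2}.$$

The first estimate at time $t/2$ completes the proof. $\square$

Let $\Pi_{>R}$ be the projection onto the Fourier modes with $|k|>R$.

**Lemma 4.3.** *Let $v\in\mathcal V$ and $\tau=T/3$. For $\|f\|\le1$ and $0<\delta\le1$,*

$$\|\Pi_{>m(\delta)}G_{s,s+\tau}f\|+\|\Pi_{>m(\delta)}G_{s,s+\tau}^*f\|\le C\delta .$$

*Proof.* It suffices to treat the first term with $s=0$. For steady fields, Lemma 4.2 gives

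$$\|\Pi_{>R}G_\tau f\|\le C\min\{R^{-1},P_eR^{-2}\},$$

and we take $R=m(\delta)$.

For time-dependent fields, let $u(t)=G_{0,t}f$. By Eq. (4.1), $\|\nabla u\|^2\le2/\tau$ at some time in $(0,\tau/2]$. By Eqs. (4.1) and (4.2), the quantity $\|\nabla u\|^2+2P_e^2\|u\|^2$ is nonincreasing. Hence $\|v\cdot\nabla u\|\le CP_e^2$ on $[\tau/2,\tau]$. Duhamel's formula for the heat equation gives

$$\|\Pi_{>R}u(\tau)\|\le e^{-\tau R^2/4}+CP_e^2\int_{\tau/2}^{\tau}e^{-(\tau-t)R^2/2}\,dt\le CP_e^2R^{-2}.$$

Again take $R=m(\delta)$. $\square$

### 4.2. Covering the set of transition densities

The density $p$ has $2d$ variables, but the exponent in its entropy is $d$. As in [8], this reduction comes from the decay of singular values. We avoid a logarithmic loss by approximating the smaller singular components more coarsely.

**Theorem 4.4.** *For $0<\delta\le1$, we have $H(\mathcal K,\delta)\le Cm(\delta)^d$.*

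*Proof.* Define

$$\mathcal E=\{f\in L^2(\mathcal D):\|f\|\le1,\ \|\Pi_{>m(\delta)}f\|\le\delta\ \text{ for all }0<\delta\le1\}.$$

We first prove that

$$H(\mathcal E,\delta)\le Cm(\delta)^d\qquad\text{for all }\delta>0.\tag{4.4}$$

For $\delta\ge1$, the net $\{0\}$ suffices. Otherwise choose $J$ with $\delta/12<2^{-J}\le\delta/6$. Split the frequencies into block $0$, where $|k|\le m(1)$, and blocks $j=1,\dots,J$, where $m(2^{1-j})<|k|\le m(2^{-j})$. By Eq. (3.3), block $j$ has dimension at most $C2^{-(J-j)d/2}m(\delta)^d$. The component of $f\in\mathcal E$ in that block has norm at most $2^{1-j}$.

A ball of radius $R$ in dimension $\ell$ has an $r$-net of size at most $(3R/r)^\ell$ when $r\le R$. Cover block $j$ to accuracy $2^{j-2J}$ and discard all higher frequencies. The total error is at most $3\cdot2^{-J}\le\delta/2$. The logarithm of the number of centers is at most

$$Cm(\delta)^d\sum_{j=0}^J2^{-(J-j)d/2}\log(6\cdot4^{J-j})\le Cm(\delta)^d .$$

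This proves Eq. (4.4).

Now write $G=G_{2\tau,T}\,G_{\tau,2\tau}\,G_{0,\tau}$ with $\tau=T/3$. The middle factor is a product of eight operators over time intervals of length $\tau/8$. By Lemma 4.1, each has bounded Hilbert–Schmidt norm, so its $i$th singular value is at most $Ci^{-1/2}$. The inequality $s_{i+j-1}(AB)\le s_i(A)s_j(B)$ then gives $s_i:=s_i(G_{\tau,2\tau})\le Ci^{-4}$.

Let $G_{\tau,2\tau}=\sum_is_i\langle f_i,\cdot\rangle g_i$ be a singular value decomposition. Lemma 4.3 gives

$$p(x,y)=\sum_is_i\,(G_{0,\tau}^*f_i)(x)\,(G_{2\tau,T}g_i)(y)=C_0\sum_ii^{-4}\phi_i(x)\chi_i(y),$$

where $\phi_i,\chi_i\in\mathcal E$ and $C_0$ does not depend on $v$.

Replace $\phi_i$ and $\chi_i$ by elements of a minimal $i^2\delta$-net of $\mathcal E$, using $\{0\}$ when $i^2\delta\ge1$. The error in $p$ is at most $2C_0\delta\sum_ii^{-2}\le C\delta$. By Eqs. (3.3) and (4.4), the logarithm of the number of resulting functions is at most

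$$C\sum_im(i^2\delta)^d\le Cm(\delta)^d\sum_ii^{-d}\le Cm(\delta)^d .$$

Rescaling $\delta$ by a constant completes the proof. $\square$

### 4.3. Flows with well-separated final densities

The lower bound uses arrays of small eddies, each of which can be switched on or off. The next lemma shows that the pattern of eddies can be read from the Laplacian of the final density.

**Lemma 4.5.** *There is $\eta_0\in(0,1/6]$, depending only on $d$ and $T$, with the following property. Let $k\in\mathbb Z^d\setminus\{0\}$ satisfy $K:=k_1\ge|k|/2$, and put $\tau=T/K^2$. Let $f=\cos(k\cdot x)+r$ with $\|r\|\le\eta_0$. Suppose that $a>0$ and $n\in\mathbb N$ satisfy $\max\{a,K\}\le\eta_0n$. Then there are at least $\exp(cn^d)$ smooth, steady, divergence-free fields $w$ with $|w|\le a$ such that*

$$\|G^w_\tau f-G^{w'}_\tau f\|_1\ge c\,aK/n^2\qquad(w\ne w').$$

*Proof.* The constants in this proof do not depend on $\eta_0$, which is chosen small at the end.

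*Step 1: the fields.* Divide $\mathcal D$ into the cubes $x^{(j)}+(0,2\pi/n)^d$. Call a cube good if $|\sin(k\cdot x)|\ge1/4$ throughout it. The set where $|\sin(k\cdot x)|\ge1/2$ has measure $2/3$. Since $|k|/n\le2\eta_0$, every cube meeting this set is good when $\eta_0$ is small. The number $\ell$ of good cubes is therefore at least $2n^d/3\ge8$.

Fix a nonzero $\psi\in C_c^\infty((0,2\pi)^d)$ with $|\psi|,|\nabla\psi|\le1$. For $\sigma\in\{0,1\}^\ell$, set

$$\Psi_\sigma=\frac an\sum_{j\text{ good}}\sigma_j\,\psi\big(n(x-x^{(j)})\big),\qquad w_\sigma=\nabla^\perp\Psi_\sigma,$$

where $\nabla^\perp\Psi=(\partial_2\Psi,-\partial_1\Psi,0,\dots,0)$. These fields are divergence-free, and $|w_\sigma|\le a$. By the Varshamov–Gilbert bound [13, Lemma 2.9], we can keep at least $2^{\ell/8}$ vectors $\sigma$, any two of which differ in at least $\ell/8$ places.

*Step 2: comparison with the heat equation.* Integration by parts gives

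$$\Big|\int(\nabla^\perp\Psi\cdot\nabla g)\,\overline h\Big|\le\int|\Psi|\,|\nabla g|\,|\nabla h| .\tag{4.5}$$

Give $H^1$ the norm $(\|\nabla g\|^2+\tau^{-1}\|g\|^2)^{1/2}$, and give $H^{-1}$ the dual norm. Let $A=-\frac12\Delta$, $B=w_\sigma\cdot\nabla$ and $\eta=a/n\le\eta_0$. Eq. (4.5) shows that $\|B\|_{H^1\to H^{-1}}\le\eta$.

On the contour $\Gamma=\{1+se^{\pm3\pi\mathrm i/4}:s\ge0\}$, we have

$$\|(z/\tau+A)^{-1}\|_{H^{-1}\to H^1}=\sup_{\xi\in\mathbb Z^d}\frac{1+\tau|\xi|^2}{|z+\tau|\xi|^2/2|}\le3 .$$

By a Neumann series, the difference $E(z)=(z/\tau+A+B)^{-1}-(z/\tau+A)^{-1}$ has norm at most $18\eta$ from $H^{-1}$ to $H^1$.

Let $u_\sigma(t)=G_t^{w_\sigma}f$ and $u^0(t)=e^{t\Delta/2}f$. The form of $A+B$ is sectorial with half-angle at most $\arctan(2\eta)<\pi/4$. The contour formula for analytic semigroups [7, Chapter IX] therefore gives

$$u_\sigma(t)-u^0(t)=\frac1{2\pi\mathrm i\,\tau}\int_\Gamma e^{zt/\tau}E(z)f\,dz .$$

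We use this formula and its time derivative at $t=\tau$, together with $\|f\|_{H^{-1}}\le2\sqrt\tau$ and $\|g\|\le\sqrt\tau\|g\|_{H^1}$. This yields

$$\|\nabla(u_\sigma-u^0)(\tau)\|\le C\eta K,\qquad\|\partial_t(u_\sigma-u^0)(\tau)\|\le C\eta K^2\le C\eta_0aK .\tag{4.6}$$

Put $\beta=e^{-\tau|k|^2/2}\ge e^{-2T}$. Since $\|\nabla e^{\tau\Delta/2}r\|\le\eta_0\tau^{-1/2}$, we also have

$$\|\nabla u_\sigma(\tau)+\beta k\sin(k\cdot x)\|\le C\eta_0K .\tag{4.7}$$

*Step 3: separation.* Subtract the equations for $u_\sigma$ and $u_{\sigma'}$ at time $\tau$. By Eqs. (4.6) and (4.7),

$$\tfrac12\Delta(u_\sigma-u_{\sigma'})=aK(\beta\varphi+R),\qquad\|R\|\le C\eta_0,\tag{4.8}$$

where

$$\varphi=-\frac{(w_\sigma-w_{\sigma'})\cdot k}{aK}\,\sin(k\cdot x).$$

On each cube with $\sigma_j\ne\sigma_j'$, the function $\varphi$ equals $\pm\sin(k\cdot x)$ times a rescaled copy of $\partial_2\psi-b\,\partial_1\psi$, where $b=k_2/K\in[-2,2]$. A nonzero compactly supported function has no identically vanishing directional derivative. By compactness, $\|\partial_2\psi-b\,\partial_1\psi\|\ge c$ for all such $b$. There are at least $n^d/12$ of these cubes, and all are good, so $\|\varphi\|\ge c$. Moreover, $|\Delta\varphi|\le Cn^2$.

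Test Eq. (4.8) against $\varphi$ and move the Laplacian onto $\varphi$. For small $\eta_0$,

$$Cn^2\|u_\sigma-u_{\sigma'}\|_1\ge aK\|\varphi\|\big(\beta\|\varphi\|-C\eta_0\big)\ge c\,aK. \qquad\square$$

A time-dependent flow can increase the wavenumber $K$ before the eddies are switched on. The following cascade is an elementary version of the scale-by-scale mixing in [1].

**Lemma 4.6.** *Let $K$ be a power of two with $2\le K\le P_e<\infty$. There is a finite sequence of smooth steady shear flows, with speed at most $P_e$ and total duration at most $6\pi/P_e$, whose advection–diffusion operator maps $\cos x_1$ to a function $f$ with*

$$\|f-\cos(Kx_1+Kx_2)\|\le C(K/P_e)^{1/5}.$$

*Proof.* We move the first two components of the wave vector along the path

$$(1,0)\to(1,1)\to(2,1)\to(2,2)\to(4,2)\to(4,4)\to\dots\to(K,K).$$

Each step has the form $k'=k+\kappa e_j$, where $\{i,j\}=\{1,2\}$, $k_i\ge\kappa$ and $|k|\le3\kappa$. Each value $\kappa\in\{1,2,4,\dots,K/2\}$ occurs at most three times.

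Consider one step, and put $\theta=(\kappa/P_e)^{2/5}$. Take the $2\pi$-periodic sawtooth equal to $\xi$ on $(-\pi,\pi)$, and smooth it with an even mollifier supported in $[-\theta,\theta]$. The resulting function $S$ satisfies $|S|\le\pi$ and $|S'|^2+|S''|\le C\theta^{-2}$. Also, $S(\xi)\equiv\xi\pmod{2\pi}$ outside a fraction $\theta/\pi$ of the circle.

Apply the shear $w=-(P_e/\pi)S(\kappa x_j)e_i$ for the time $t_*=\pi/(P_ek_i)\le\pi/(P_e\kappa)$. The function

$$U(t,x)=\cos\big(k\cdot x+(t/t_*)S(\kappa x_j)\big)$$

solves $\partial_tU+w\cdot\nabla U=0$. It satisfies $|\Delta U|\le C\kappa^2\theta^{-2}$ on $[0,t_*]$, and $\|U(t_*)-\cos(k'\cdot x)\|\le2\sqrt\theta$. Duhamel's formula gives

$$\|G^w_{t_*}\cos(k\cdot x)-\cos(k'\cdot x)\|\le2\sqrt\theta+Ct_*\kappa^2\theta^{-2}\le C(\kappa/P_e)^{1/5}.$$

The errors of successive steps add, because the operators are contractions. Summing the two geometric series, for the errors and for the durations, proves the lemma. $\square$

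**Theorem 4.7.** *For every $0<\delta\le1$ there is a finite family $\mathcal F\subset\mathcal V$ with $\log|\mathcal F|\ge c\,m(\delta)^d$ such that*

$$\|G^v\rho_*-G^{v'}\rho_*\|_1\ge c\delta\qquad\text{for distinct }v,v'\in\mathcal F .$$

*Proof.* Let $n=\lceil m(\delta)/\eta_0\rceil$, so that $n\asymp m(\delta)$.

For steady flows, apply Lemma 4.5 with $k=e_1$, $r=0$ and $a=\min\{P_e,\eta_0n\}$. Then $\tau=T$, and the separation is at least $c\min\{P_e/n^2,1/n\}\ge c\delta$.

For time-dependent flows, choose $c_1\le1$ so that the error in Lemma 4.6 is at most $\eta_0$ whenever $K\le c_1P_e$. If $P_e\le\max\{2/c_1,12\pi/T\}$, the two resolutions in Eq. (3.2) are comparable, and the steady family suffices.

Otherwise, let $K\ge2$ be the largest power of two with $K\le c_1P_e$. The flow is first at rest, then performs the cascade, and finally runs one of the fields of Lemma 4.5, with $a=K$, for the last $T/K^2$ units of time. The last two phases together take at most $3T/4$. The rest phase multiplies $\cos x_1$ by a factor in $[e^{-T/2},1]$ that is common to the whole family. Since $K\le P_e\le\eta_0n$, Lemma 4.5 applies and gives the separation $cK^2/n^2\ge c\delta$. $\square$

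Since $\|G^v\rho_*-G^{v'}\rho_*\|_1\le2\|p^v-p^{v'}\|$, Theorems 4.4 and 4.7 show that $H(\mathcal K,\delta)\asymp m(\delta)^d$ for all $\delta$ below a constant.

### 4.4. The rate of the KL divergence

We now use two standard arguments: the likelihood bound of Barron and Cover [2], and the entropy form of Fano's method due to Yang and Barron [17].

*Proof of Theorem 3.1.* Write $\varepsilon=\varepsilon_N$ and $M=M_T$. For $p,q\in\mathcal K$, let $\mathsf h^2(p,q)=1-\iint\sqrt{pq}$. Lemma 4.1 gives

$$\|p-q\|^2\le8M\,\mathsf h^2(p,q),\qquad D_{\rm KL}(p\,\|\,q)\le M\|p-q\|^2 .\tag{4.9}$$

If $\varepsilon=1$, part (i) holds with $\widehat p=1$. The lower bounds for $\mathcal U(\infty)$ follow from those for its subclass $\mathcal U(N^{1/d})$. We may therefore assume that $m$ is finite. Let $\mathcal Q\subset\mathcal K$ be an $\varepsilon$-net with $\log|\mathcal Q|\le Cm(\varepsilon)^d$.

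*Part (i).* Assume $\varepsilon<1$, so that $N\varepsilon^2=m(\varepsilon)^d$. Let $\widehat p$ maximize the likelihood over $\mathcal Q$, and put

$$\Lambda(q)=\sum_{j=1}^N\log\frac qp\big(X_0^{(j)},X_T^{(j)}\big).$$

For each $q$ we have $\mathbb Ee^{\Lambda(q)/2}=(1-\mathsf h^2(p,q))^N\le e^{-N\mathsf h^2(p,q)}$. Summing over $q$ and using Jensen's inequality, we obtain

$$\mathbb E\max_{q\in\mathcal Q}\big\{N\mathsf h^2(p,q)+\tfrac12\Lambda(q)\big\}\le\log|\mathcal Q| .$$

Choose $q_0\in\mathcal Q$ with $\|p-q_0\|\le\varepsilon$. Since $\Lambda(\widehat p)\ge\Lambda(q_0)$,

$$\mathbb E\,\mathsf h^2(p,\widehat p)\le\frac{\log|\mathcal Q|}N+\frac12D_{\rm KL}(p\,\|\,q_0)\le C\varepsilon^2 .$$

Part (i) follows from Eq. (4.9) and the bound $\|\widehat G\rho-G\rho\|\le\|\widehat p-p\|\,\|\rho\|$.

*Part (iii).* In both sampling schemes, the density of the initial states is at most $2$. Let $\mathbb P_q$ be the law of the training set when the transition density is $q$, and let $\overline{\mathbb P}=|\mathcal Q|^{-1}\sum_{q\in\mathcal Q}\mathbb P_q$. For $p\in\mathcal K$ and $q_0$ as above, we have $\overline{\mathbb P}\ge|\mathcal Q|^{-1}\mathbb P_{q_0}$. Since $N\varepsilon^2\le m(\varepsilon)^d$, it follows that

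$$D_{\rm KL}(\mathbb P_p\,\|\,\overline{\mathbb P})\le\log|\mathcal Q|+2NM\varepsilon^2\le Cm(\varepsilon)^d .\tag{4.10}$$

Take the family $\mathcal F$ of Theorem 4.7 with $\delta=\varepsilon/\theta$, where $\theta\ge1$. By Eq. (3.3), $\log|\mathcal F|\ge c\theta^{d/2}m(\varepsilon)^d$. If $v$ is uniform on $\mathcal F$, Eq. (4.10) bounds the mutual information between $v$ and the data. By Fano's inequality, every rule for identifying $v$ fails with probability at least

$$1-\frac{Cm(\varepsilon)^d+\log2}{c\theta^{d/2}m(\varepsilon)^d}.$$

Since $m(\varepsilon)\ge1$, this is at least $1/2$ when $\theta$ is a large constant. Apply this to the rule that selects the $v\in\mathcal F$ for which $G^v\rho_*$ is closest to $\widehat u$ in $L^1$. Whenever the rule fails, $\|\widehat u-G\rho_*\|_1\ge c\varepsilon/(2\theta)$. This proves (iii).

*Part (ii).* Pinsker's inequality gives

$$\|\widehat G\rho_*-G\rho_*\|_1^2\le4\|\widehat p-p\|_1^2\le8D_{\rm KL}(p\,\|\,\widehat p),$$

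so (ii) follows from (iii). $\square$

## 5. Applications to steady flows

### 5.1. The ABC flow with unwrapped final positions

The ABC field of [15] is steady, periodic and divergence-free. In that experiment the initial state is uniform on $[0,2\pi]^d$, but the final state is recorded in $\mathbb R^d$. The rate $N^{-1/(d+2)}$ persists in this setting, and for each initial density it is attained by a histogram of the kind used in Ulam's method [14].

Give $\mathbb R^d$ the measure $dy/(2\pi)^d$. Let $\widetilde p$ be the unwrapped transition density and $\widetilde G$ its operator. Divide $\mathbb R^d$ into cubes of side $2\pi/n$, with $n=\lceil N^{1/(d+2)}\rceil$, and let $Q(y)$ be the cube containing $y$. For a density $\rho$ on $[0,2\pi]^d$ with cube averages $\overline\rho$, set

$$\widehat u_\rho(y)=\frac{n^d}N\sum_{j=1}^N\overline\rho\big(X_0^{(j)}\big)\,\mathbf 1\{X_T^{(j)}\in Q(y)\}.$$

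One table of counts determines $\widehat u_\rho$ for every $\rho$.

**Proposition 5.1.** *For every $v\in\mathcal S(\infty)$ and every square-integrable initial density $\rho$,*

$$\mathbb E\|\widehat u_\rho-\widetilde G\rho\|_{L^2(\mathbb R^d)}^2\le C\|\rho\|^2N^{-2/(d+2)} .$$

*Proof.* Consider the process on the torus of side $2\pi L$, where $L\in\mathbb N$. This torus has measure $L^d$. Its transition density $p_t^L$ is a partial sum of the periodization that defines $p_{0,t}$, so $p_t^L\le M_t$.

The first inequality in Eq. (4.3) holds on this torus with the same proof, and by reversal it holds in both variables. Hence $\iint|\nabla_{x,y}p_T^L|^2\le4L^dM_{T/2}/T$. By periodicity, restricting $x$ to one cell divides this integral by $L^d$. As $L\to\infty$, $p_T^L\to\widetilde p$ locally in $L^1$. Lower semicontinuity gives

$$\int_{[0,2\pi]^d}\int_{\mathbb R^d}|\nabla_{x,y}\widetilde p|^2\le4M_{T/2}/T .$$

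The mean $\mathbb E\widehat u_\rho$ is obtained from $\widetilde G\rho$ by replacing $\widetilde p$ with its averages over products of cubes. By the Poincaré inequality on these products, the bias is at most $C\|\rho\|/n$. The integrated variance is at most $n^d\|\overline\rho\|^2/N\le n^d\|\rho\|^2/N$. The choice of $n$ completes the proof. $\square$

### 5.2. The size of the sampling network

The PR-NF generates samples as $g(x,Z)$, where $g$ is a single-hidden-layer tanh network and $Z$ is standard normal in $\mathbb R^d$. On the torus, its width need not grow with the Péclet number.

**Corollary 5.2.** *For every $\varepsilon\in(0,1)$ there is a width $W=W(d,T,\varepsilon)$ with the following property. For every $v\in\mathcal S(\infty)$, some such network with at most $W$ neurons generates a law of $g(x,Z)$ modulo $2\pi$ whose total variation distance from $p(x,\cdot)$, averaged over $x\in[0,2\pi]^d$, is at most $\varepsilon$.*

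*Proof.* Theorem 4.4 with $P_e=\infty$ provides a finite $(\varepsilon/2)$-net in $\mathcal K$. It suffices to approximate each element $q$ of this net to accuracy $\varepsilon/2$ and take the largest width used.

The density $q$ is smooth and positive. The inverse Rosenblatt transform [11] therefore gives a smooth map $g_q(x,z)$ such that $g_q(x,\cdot)$ is a diffeomorphism from $\mathbb R^d$ onto $(0,2\pi)^d$ that sends $Z$ to the law $q(x,\cdot)$. By [10, Theorem 4.1], there are single-hidden-layer tanh networks $g_j$ converging to $g_q$ in $C^1$ on compact sets.

Let $q_j(x,\cdot)$ be the density that the area formula assigns to the regular points of $g_j(x,\cdot)$. If $y=g_q(x,z)$, the inverse function theorem provides points $z_j\to z$ with $g_j(x,z_j)=y$ for large $j$. Hence $\liminf_jq_j(x,y)\ge q(x,y)$. The averaged total variation distance from $q$ is at most $\iint(q-q_j)_+$, which tends to zero by dominated convergence. $\square$

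### 5.3. Point sources

Theorem 3.1 controls point sources on average over their location. No guarantee independent of $P_e$ holds at every location. The obstruction is a small stagnant region inside a fast stream.

**Proposition 5.3.** *For every $N$ and every surrogate,*

$$\sup_{v\in\mathcal S(\infty)}\ \sup_{x\in\mathcal D}\ \mathbb E\|\widehat p(x,\cdot)-p(x,\cdot)\|_1\ge c .$$

*Proof.* Define

$$\omega(r)=\sup_{v\in\mathcal S(\infty)}\ \sup_{|x-x'|\le r}\|p^v(x,\cdot)-p^v(x',\cdot)\|_1,\qquad\omega_0=\lim_{r\to0}\omega(r).$$

We first show that $\omega_0>0$. Suppose that $\omega_0=0$. Let $\chi$ be a smooth cutoff that equals one on the ball $B_1$ and is supported in $B_2$. For $b>0$ and $0<r<1$, set

$$a=b/r^2,\qquad\Psi=ax_2\,\chi(x/r),\qquad v=ae_1-\nabla^\perp\Psi .$$

This field vanishes on $B_r$. Let $u(t,x)=\mathbb E[e^{\mathrm i\,e_1\cdot X_t}\mid X_0=x]$, which solves $\partial_tu=v\cdot\nabla u+\frac12\Delta u$. Its counterpart for the uniform stream $ae_1$ is $U=e^{\mathrm i(x_1+at)-t/2}$. An energy estimate using Eq. (4.5) and $|\nabla U|\le1$ gives

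$$\frac d{dt}\|u-U\|^2\le-\|\nabla(u-U)\|^2+2\|\Psi\|\,\|\nabla(u-U)\|\le\|\Psi\|^2\le Cb^2r^{d-2}\le Cb^2 .$$

For $t\ge T$, the Markov property and $|u|\le1$ show that $u(t,\cdot)$ has modulus of continuity $\omega$. Averaging over a ball $B_R$ with $R<1$, we find

$$|u(t,0)-U(t,0)|\le\omega(R)+R+CbR^{-d/2},\qquad T\le t\le2T .$$

Fix $R$, and then $b$, so that the right side is at most $e^{-T}/2$. The phase of $U(t,0)$ reverses in time $\pi/a$, and $|U|\ge e^{-T}$ on $[T,2T]$. Hence, for all small $r$,

$$|u(T+\pi/a,0)-u(T,0)|\ge e^{-T}.\tag{5.1}$$

On the other hand, let $\varphi_r$ be a smooth probability density supported in $B_r$, with $\|\Delta\varphi_r\|_1\le Cr^{-2}$. Since $u$ solves the heat equation in $B_r$, for $t\ge T$ we have

$$\Big|\frac d{dt}\int\varphi_ru\Big|=\frac12\Big|\int\Delta\varphi_r\,\big(u-u(t,0)\big)\Big|\le C\omega(r)r^{-2}.$$

The left side of Eq. (5.1) is therefore at most $2\omega(r)+C\omega(r)/b$, which tends to zero with $r$. This contradiction proves that $\omega_0>0$.

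Now, for any $r>0$, choose $v$, $x$ and $|z|\le r$ with $\|p(x,\cdot)-p(x+z,\cdot)\|_1\ge\omega_0/2$. The translated field $v(\cdot+z)$ has transition density $p'=p(\cdot+z,\cdot+z)$. Lemma 4.2, applied in both variables, gives $\|p-p'\|\le Cr$.

For every $x'$ we also have $p(x',\cdot)=G_{T/2}\,p_{0,T/2}(x',\cdot)$. Lemmas 4.1 and 4.2 then give $\|\nabla_yp(x',\cdot)\|\le C$. Thus

$$\|p(x,\cdot)-p'(x,\cdot)\|_1\ge\omega_0/2-Cr,\qquad D_{\rm KL}(\mathbb P_p\,\|\,\mathbb P_{p'})\le CNr^2 .$$

Choose $r$ so small that the first quantity is at least $\omega_0/4$ and the total variation distance between $\mathbb P_p$ and $\mathbb P_{p'}$ is at most $1/2$. By the triangle inequality, the expected errors at $x$ under the two flows then sum to at least $\omega_0/8$. $\square$

## 6. Conclusion

We determined, up to constants, how many trajectories are needed to learn the conditional distribution of a tracer in an incompressible flow on the periodic box. At fixed accuracy $\varepsilon$, the number grows like $P_e^d$ for time-dependent flows. For steady flows it grows like $P_e^{d/2}$ and then levels off at order $\varepsilon^{-(d+2)}$. The training data used in [15] therefore suffice, at a size independent of $P_e$, for every steady flow and all initial densities with a given $L^2$ bound.

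Two questions remain open: the sharp dependence on $T$ as $T\to0$, and whether a PR-NF trained by gradient descent attains the optimal rate.
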